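# Cycles and False Selections in the Greedy Search for High-dimensional Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy search for linear discriminant analysis (LDA) repeatedly adds the feature that most increases the Mahalanobis distance. Its selection consistency has been proved under the assumption that a discriminative feature always wins this comparison. We ask what the conditional independence graph of the features alone implies about its mistakes. We show that a null feature can be selected only from two kinds of positions in the graph, and that every sequence of mistakes of either kind occurs in some model. This determines all possible search paths on forests, and on arbitrary graphs with two discriminative features. With $K$ such features, it determines the worst-case number of false selections to within $(K-1)/2$. That number is zero for Markov chains and at most $(K-1)/2$ for trees. For a second-order Markov chain, however, the search can select all $p-2$ null features first and remain nearly useless until its last step. We also establish finite-sample versions of both the guarantee and the failure.

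*Key words and phrases:* forward selection; Gaussian graphical model; greedy search; linear discriminant analysis; Mahalanobis distance.

## 1. Introduction

Sequential selection is an inexpensive way to build a classifier from many features. Yang, Lin and Li (2023) proposed the greedy search LDA (GS-LDA), which adds the feature with the largest estimated increment of the Mahalanobis distance. A related procedure for functional data appears in Berrendero et al. (2018). Yang et al. proved that GS-LDA recovers the $K$ discriminative features when $n\gg K^4\log p$. Their Condition 4 requires that, until recovery is complete, some discriminative feature has a larger population increment than every null feature. Interestingly, all four of their simulation scenarios have a tridiagonal precision matrix. This raises a question: *given only the graph of the precision matrix, which mistakes can the search make, and how many?*

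Most earlier guarantees depend on the numerical values in the covariance matrix. Tropp (2004) and Soussen et al. (2013) gave an exact recovery condition for orthogonal matching pursuit and forward regression. Zhang (2011) and Kozbur (2020) bounded the number of selections using sparse eigenvalues. First-order chains are known to be favorable. Elvira et al. (2021) proved exact recovery for a family of kernels that includes the stationary first-order one, and Venkatraman (1992) showed that noiseless binary segmentation splits at true change points. In the opposite direction, Cover and Van Campenhout (1977) showed that with an unrestricted covariance, feature subsets can be ranked in any order consistent with inclusion. Graphical structure was used by Kelner et al. (2020), who analyzed greedy regression when the response is itself a vertex of a walk-summable model, and by Kelner et al. (2021), who showed that treewidth governs the preconditioned Lasso.

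We give a classification for the greedy search on arbitrary graphs, which to our knowledge is new. The deciding quantity is not treewidth. A null feature can be selected only if it is a *detour* between two discriminative features or a *fork* among three. Conversely, every sequence of detours, and every sequence of forks, is followed by the search in some model. For detours, even the increments can be prescribed. It follows that, on graphs of bounded degree, the worst-case number of mistakes is of the order of the number of independent cycles between the discriminative features, up to an additive term of order $K$. These results need no eigenvalue condition.

Section 2 introduces the graph-theoretic notions. Section 3 characterizes the population search, and Section 4 treats the search run on data. Section 5 lists what remains open. The Supplementary Materials contain all proofs.

## 2. The Greedy Search on a Graph

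Let the two classes be $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$ in $\mathbb R^p$. Write $\delta=\mu_0-\mu_1$, $\Omega=\Sigma^{-1}=(\omega_{ij})$, $\beta=\Omega\delta$ and $\Delta_p=\delta^T\Omega\delta$. Let $\mathcal M$ be the support of $\beta$, with $K=|\mathcal M|\ge1$. We call the features in $\mathcal M$ *active* and the others *null*. For a graph $G$ on the features, a *model on* $(G,\mathcal M)$ is a pair $(\Omega,\beta)$ such that $\Omega$ is positive definite, $\omega_{ij}=0$ for distinct nonadjacent $i,j$, and $\beta$ has support $\mathcal M$.

For a set $S$ of features, let $\Sigma^S$ be the conditional covariance matrix of the remaining features given $S$. Denote its standard deviations by $s_{j|S}$ and its correlations by $\rho^S_{jk}$. Put
$$
\delta^S_j=\delta_j-\Sigma_{jS}\Sigma_{SS}^{-1}\delta_S,\qquad r_{Sj}=\delta_j^S/s_{j|S},\qquad \theta_{Sj}=r_{Sj}^2 .
$$
Then $\theta_{Sj}$ is the increase in $\delta_S^T\Sigma_{SS}^{-1}\delta_S$ when $j$ joins $S$. Block inversion gives
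$$
\Sigma^S=(\Omega_{S^cS^c})^{-1},\qquad \delta^S=\Sigma^S\beta_{S^c}. \tag{2.1}
$$
Thus selecting a feature amounts to deleting its vertex from the model.

The *population search* starts from $S_0=\emptyset$, chooses a maximizer $c_i$ of $\theta_{S_{i-1}j}$, and sets $S_i=\{c_1,\dots,c_i\}$. It stops when all increments vanish, which by (2.1) happens exactly when $\mathcal M\subset S_i$. Let $F(G,\mathcal M)$ be the largest number of null features it selects, over all models on $(G,\mathcal M)$ and all ways of breaking ties.

If $x\sim N(0,\Sigma)$ and $y=\beta^Tx$, then $\delta_j=\operatorname{Cov}(x_j,y)$, and $\theta_{Sj}$ is the decrease in the residual variance of $y$. Hence the results of Section 3 also apply to forward regression.

Call a connected component *active* if it contains an active vertex.

**Definition 1.** A null vertex $c$ of a graph $H$ is

- a *detour* if it lies on a path between two active vertices that remain connected in $H-c$;
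- a *fork* if it is adjacent to at least three active components of $H-c$.

A sequence $c_1,\dots,c_m$ of distinct vertices is *admissible* if it contains $\mathcal M$, ends in $\mathcal M$, and each null $c_i$ is a detour or a fork in $G-S_{i-1}$. Let $L(G,\mathcal M)$ be the largest number of null terms in an admissible sequence.

## 3. Theoretical Properties

We first show that a feature in any other position loses the greedy comparison by a definite margin.

**Theorem 1.** *Consider a model on $(G,\mathcal M)$ and a set $S$ with $\mathcal M\not\subset S$. Let $c\notin S$ be a null feature that is neither a detour nor a fork in $G-S$, and let $\rho=\max_{j\notin S\cup\{c\}}|\rho^S_{cj}|$. Then*
$$
\theta_{Sc}\le\Big(\frac{2\rho}{1+\rho^2}\Big)^2\max_{j\notin S}\theta_{Sj}.
$$
*Since $\rho<1$, every path of the population search is admissible.*

Our main result is a converse. It needs one restriction on the increments, because selections in one component do not change the increments in another. We call positive numbers $\theta_1,\dots,\theta_m$ *compatible* with a sequence if $\theta_i>\theta_l$ whenever $l>i$ and the component of $c_l$ in $G-S_{i-1}$ contains none of $c_i,\dots,c_{l-1}$. The increments along any search without ties are compatible. So is every strictly decreasing positive sequence. If all the graphs $G-S_{i-1}$ are connected, there is no restriction.

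**Theorem 2.** *Let $c_1,\dots,c_m$ be admissible.*

*(a) Suppose every null term is a detour at its step. For all compatible $\theta_1,\dots,\theta_m$ and every $\epsilon>0$, there is a model on $(G,\mathcal M)$ in which, for each $i$, the unique maximizer at step $i$ is $c_i$ and $|\theta_{S_{i-1}c_i}-\theta_i|<\epsilon$.*

*(b) Suppose every null term is a fork at its step. Then there is a model on $(G,\mathcal M)$ in which $c_i$ is the unique maximizer at step $i$, for each $i$.*

The difficulty is that one model must produce all the mistakes in succession. The conclusions are open conditions, so $\omega_{ij}$ can be taken nonzero on every edge. Forests have no detours, and there are no forks when $K\le2$. In both cases, the possible search paths are therefore exactly the admissible sequences.

We next count the mistakes. Let $g\le K$ be the number of components of the subgraph induced by $\mathcal M$. Define the *core* of $G$ as the union of all paths between distinct active vertices. Let $\zeta$ be its cycle rank, that is, its number of edges minus its number of vertices plus its number of components.

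**Theorem 3.** *Write $F=F(G,\mathcal M)$ and $L=L(G,\mathcal M)$.*

*(a) It holds that $L-\lfloor (g-1)/2\rfloor\le F\le L$. Moreover, $F=L$ if $g\le2$ or $G$ is a forest.*

*(b) If all degrees in $G$ are at most $d$, where $d\ge2$, then*
$$
\frac{\zeta}{d-1}-K\le F\le \zeta+\Big\lfloor\frac{g-1}2\Big\rfloor .
$$

The correction in (a) cannot be omitted: Section S3 gives a graph on five vertices with $F=L-1$. By (b), on a square lattice with $p$ vertices, any two or more active features admit a model with at least $(\sqrt p-1)^2/3-K$ false selections.

**Corollary 1.** *(a) $F(G,\mathcal M)=0$ if and only if $G$ has no detour and no fork. This holds for every $\mathcal M$ if and only if $G$ is a disjoint union of paths.*

*(b) The maximum of $F(G,\mathcal M)$ over forests with $K$ active vertices is $\lfloor (K-1)/2\rfloor$.*

*(c) Let $G$ join $i$ and $j$ when $1\le|i-j|\le2$, and let $\mathcal M=\{p-1,p\}$. The search can select $1,2,\dots,p$ in this order, with increments arbitrarily close to any prescribed positive numbers.*

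For a tridiagonal precision matrix, Theorem 1 shows that the ordering required by Condition 4 of Yang et al. (2023) is automatic. Only the size of the margin is at issue. Part (c) shows that one more pair of diagonals changes the answer from $0$ to $p-2$, although the treewidth is only two. The first $p-1$ increments can have an arbitrarily small sum while the last is arbitrarily large.

## 4. Finite-Sample Properties

Suppose we observe $n_0$ and $n_1$ independent samples from the two classes. Put $n=n_0+n_1$ and $\nu=n_0n_1/n$. Let $\hat\delta$ be the difference of the sample means and $\hat\Sigma$ the pooled covariance matrix with divisor $n$. Hats denote quantities computed from $(\hat\delta,\hat\Sigma)$. GS-LDA maximizes $\hat\theta_{Sj}$ at each step, stops when all estimated increments are below $\tau$, and returns the selected set $\widehat{\mathcal M}$. Below, $C$ denotes a sufficiently large universal constant.

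The algorithm is invariant to rescaling the features, so we take $\sigma_{jj}=1$ in the following conditions. Let $L=L(G,\mathcal M)$.

**Condition 1.** Every principal submatrix of $\Sigma$ of order at most $K+L+2$ has all its eigenvalues at least $\lambda>0$.

**Condition 2.** $\min_{j\in\mathcal M}|\beta_j|\ge\beta_{\min}>0$.

**Theorem 4.** *Consider a model on $(G,\mathcal M)$ satisfying Conditions 1–2. If*
$$
\frac{C(1+\Delta_p)(L+1)\log p}{\lambda^4\nu}\le\tau\le\frac{\lambda^2\beta_{\min}^2}{9},
$$
*then, with probability at least $1-C/p$, the sequence selected by GS-LDA is admissible. In particular, $\mathcal M\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}\setminus\mathcal M|\le L$.*

The algorithm does not need to know $G$. Conditions 2–3 of Yang et al. (2023) keep $\lambda$ and $\beta_{\min}$ away from zero and give $\Delta_p\lesssim K$. Under those conditions, for Markov chains and balanced classes, Theorem 4 gives exact recovery from $n\gtrsim K\log p$ samples instead of $n\gg K^4\log p$, and their Condition 4 is not assumed. The scaling is comparable to that obtained by Kolar and Liu (2015) for an $\ell_1$ method under an irrepresentable condition.

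The models in Theorem 2 have nearly tied increments, so one might expect sampling noise to break the bad sequence. The next result shows that it does not.

**Theorem 5.** *Let $0<\epsilon<1\le B$ and $3\le m\le p$. There is a model with $K=2$, $B\le\Delta_p\le5B$ and $\omega_{ij}=0$ for $|i-j|>2$, with the following property. If $\nu\ge C(B/\epsilon)m\log p$, then with probability at least $1-C/p$, simultaneously for all $\tau$, either $\widehat{\mathcal M}$ contains at least $m-2$ null features or its population Mahalanobis distance is at most $\epsilon$.*

For fixed $B$ and $\epsilon$, we may take $m$ of order $\min(p,\nu/\log p)$. The Bayes rule then uses two features, but GS-LDA must either select about $m$ features or classify almost at random. No data-driven choice of $\tau$ avoids this.

## 5. Discussion

The worst-case behavior of the greedy search is controlled by the cycles and branch points between the discriminative features. Two questions remain. First, we have not characterized the realizable sequences that mix detours and forks, so for $g\ge3$ on a graph with cycles we determine $F$ only to within $\lfloor(g-1)/2\rfloor$. Second, our constructions use very strong correlations. It would be useful to know the smallest condition number at which a given graph permits a given number of mistakes.

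## Supplementary Materials

We use two standard facts. The first is the global Markov property: sets separated in $G$ are conditionally independent given the separator (Lauritzen, 1996). The second is a case of Menger's theorem: if two vertex sets are joined by a path but not by two disjoint paths, then one vertex meets every path between them (Diestel, 2017). A path may consist of a single vertex.

### S1. Proof of Theorem 1

**Lemma 1.** *Let the null feature $c\notin S$ be neither a detour nor a fork in $H=G-S$. There is a set $U$ of at most two vertices of $H-c$ such that the regression of $x_c$ on $x_{S\cup\mathcal M\cup U}$ has coefficients $a_j$ supported on $S\cup U$. If $|\rho^S_{cu}|\le\rho<1$ for $u\in U$, then*
$$
\sum_{u\in U}|a_u|s_{u|S}\le q\,s_{c|S},\qquad q=\frac{2\rho}{1+\rho^2}.
$$

*Proof.* At most two active components of $H-c$ are adjacent to $c$. None contains two disjoint paths from the neighbors of $c$ to $\mathcal M$, since $c$ would then be a detour. By Menger's theorem, each contains a vertex meeting all such paths. Let $U$ consist of these vertices. Every path in $G$ from $c$ to $\mathcal M$ meets $S\cup U$, which proves the claim about the support.

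Put $\alpha_u=a_us_{u|S}/s_{c|S}$ and $\rho_u=\rho^S_{cu}$. The case $U=\emptyset$ is trivial. If $U=\{u\}$, then $|\alpha_u|=|\rho_u|\le q$. If $U=\{u,v\}$, then $c$ separates $u$ from $v$ in $H$, so $\rho^S_{uv}=\rho_u\rho_v$. The normal equations give
$$
\alpha_u=\frac{\rho_u(1-\rho_v^2)}{1-\rho_u^2\rho_v^2},\qquad
|\alpha_u|+|\alpha_v|=\frac{|\rho_u|+|\rho_v|}{1+|\rho_u\rho_v|}\le q .\qquad\square
$$

The residual in Lemma 1 is uncorrelated with $x_S$ and with $y$. Hence $\delta^S_c=\sum_{u\in U}a_u\delta^S_u$, and so $|r_{Sc}|\le q\max_j|r_{Sj}|$. This maximum is positive by (2.1), so $c$ is not a maximizer. $\square$

### S2. Proof of Theorem 2

We build the model backwards, restoring $c_m,c_{m-1},\dots,c_1$ in turn. We start from an arbitrary model on $G-S_m$, which has no active vertex.

**Restoring one vertex.** Let $H=G-S_{i-1}$, $c=c_i$ and $H'=H-c$. Let $D$ be the component of $c$ in $H$. Take a model $(\Omega',\beta')$ on $H'$, with $\Sigma'=(\Omega')^{-1}$ and $\delta'=\Sigma'\beta'$. For a vector $w$ supported on the neighbors of $c$ and a number $t>0$, define
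$$
\Omega=\begin{pmatrix}\Omega'&-w\\-w^T&t^{-1}+w^T\Sigma'w\end{pmatrix},\qquad
\beta=\begin{pmatrix}\beta'\\ \beta_c\end{pmatrix},
$$
where $\beta_c\neq0$ exactly when $c$ is active. This is a model on $H$, and every model on $H$ has this form. By (2.1), once $c$ is selected the search continues as in $(\Omega',\beta')$.

Put $h=\Sigma'w$ and $b=\beta_c+w^T\delta'$. With the conventions $h_c=1$ and $\delta'_c=\sigma'_{cj}=0$, block inversion gives
$$
\sigma_{jk}=t\,h_jh_k+\sigma'_{jk},\qquad \delta_j=t\,b\,h_j+\delta'_j. \tag{S.1}
$$
The increment of $c$ is $tb^2$. It strictly exceeds the increment of $j\ne c$ if and only if
$$
2tb\,h_j\delta'_j+(\delta'_j)^2<tb^2\sigma'_{jj}. \tag{S.2}
$$

**The invariants.** Call distinct vertices $u,v$ *linked* if two disjoint paths join $u$ and $v$ to active vertices. For each active component $Q$, consider the following properties.

- **(P1)** For all $u,j\in Q$, we have $\delta_u\ne0$ and $0<\sigma_{uj}\delta_j/(\sigma_{jj}\delta_u)<3/2$.
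- **(P2)** For each linked pair $u,v\in Q$, the numbers $(\delta_v\sigma_{uj}-\delta_u\sigma_{vj})\delta_j$, $j\in Q$, are nonzero and have a common sign.

The induction hypothesis for (b) is that the model on $H'$ satisfies (P1) and has the unique search path $c_{i+1},\dots,c_m$. For (a), we also require (P2) and that the increments be within $\epsilon$ of their targets. We may assume that $\epsilon$ is smaller than every gap $\theta_i-\theta_l$ required by compatibility. Both hypotheses survive small perturbations of the model. Components of $H'$ not adjacent to $c$ are unchanged by (S.1), so the invariants need to be re-established only on $D$.

**Two nonvanishing facts.** The following is an elementary case of the relation between minors and disjoint paths studied by Sullivant et al. (2010). Put
$$
m_{uv}=h_u\delta'_v-h_v\delta'_u .
$$
We claim that $h_j$ for $j\in D-c$, and $m_{uv}$ for $u,v\in D-c$ linked in $H$, are not identically zero as rational functions of $(\Omega',\beta',w)$. Each is therefore nonzero on a dense open set.

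For $m_{uv}$, take disjoint paths in $H$ from $u$ and $v$ to $\mathcal M$. If one contains $c$, stop it just before $c$. Otherwise, take a shortest path from $c$ to their union, and reroute the path that it hits towards $c$, again stopping just before $c$. After exchanging $u$ and $v$ if needed, we have disjoint paths in $H'$ from $u$ to an active vertex $a$ and from $v$ to a neighbor $k$ of $c$. Let $A$ be the adjacency matrix of these two paths. Evaluate at $\Omega'=I-A/3$, $\beta'=e_a$ and $w=e_k$, where $e_j$ is the $j$th unit vector. Then $\delta'_u,h_v>0$ and $\delta'_v=h_u=0$, so $m_{uv}\ne0$. For $h_j$, use one path from $j$ to a neighbor of $c$ in the same way.

**Proof of (b).** If $c$ is active, take $w=0$ and $\beta_c=1$. If $c$ is a fork, choose neighbors $k$ in three different active components, and let $w$ be the sum of the three vectors $e_k/\delta'_k$. Then $b=3$. In both cases, using (P1) in the second, we have
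$$
b>0,\qquad 2h_j\delta'_j<b\sigma'_{jj}\quad\text{for all }j\ne c.
$$
Perturb $(\Omega',w)$ slightly so that $h_j\ne0$ throughout $D$ as well. For large $t$, (S.2) holds for all $j\neq c$. By (S.1), every ratio in (P1) on $D$ tends to $1$. This completes the induction.

**Proof of (a).** Let $D_+$ be the union of the active components of $H'$ adjacent to $c$. We first arrange that

1. $h_j\delta'_j<0$ for all $j\in D_+$;
2. $w^T\delta'=0$ if $c$ is null;
3. $h_j\neq0$ for all $j\in D$, and $m_{uv}\ne0$ for all $u,v\in D$ linked in $H$.

*Step 1: requirements 1 and 2.* In each component of $D_+$, choose one neighbor $k$ of $c$ and let $w$ equal $-e_k/\delta'_k$ on that component. Set $w=0$ elsewhere. By (P1), requirement 1 holds.

If $c$ is null, it is a detour. It therefore has two neighbors $k,l$ that are linked in $H'$ and lie in the same component $Q$. By (P2), we can choose the sign of
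$$
z=\pm(\delta'_le_k-\delta'_ke_l)
$$
so that $(\Sigma'z)_j\delta'_j<0$ throughout $Q$. Note that $z^T\delta'=0$. If $D_+$ has $f$ other components, redefine $w$ on $Q$ as $fe_k/\delta'_k+\Lambda z$. Then requirement 2 holds, and so does requirement 1 when $\Lambda$ is large.

*Step 2: requirement 3.* We already have $h_j\ne0$ on $D_+\cup\{c\}$. The other components of $D-c$ have $\delta'=0$. We can therefore perturb their blocks of $\Omega'$ and $w$ to make $h_j\ne0$ there, without affecting requirements 1 and 2.

Let $u,v\in D$ be linked in $H$. One of their two paths avoids $c$, so we may assume $u\in D_+$. If $v\notin D_+$, then $m_{uv}=-h_v\delta'_u\ne0$. If $v\in D_+$, an arbitrarily small perturbation makes $m_{uv}\ne0$.

When $c$ is null, this perturbation may move $w^T\delta'$ to a small number $\gamma$. In that case, replace $\Sigma'$ by
$$
\Sigma'-s\,\Sigma'e_ue_u^T\Sigma',\qquad s=\frac{\gamma}{h_u\delta'_u},
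$$
keeping $\beta'$ and $w$ fixed. The number $s$ is small by requirement 1. Only the $(u,u)$ entry of $\Omega'$ changes, so the graph is respected. Direct substitution shows that $w^T\delta'$ returns to zero and that $m_{uv}$ is multiplied by $1-s\sigma'_{uu}\neq0$. We treat the finitely many pairs in turn, using perturbations small enough to preserve all earlier strict conditions.

*Step 3: the limit.* Let $t\to\infty$ with $b=(\theta_i/t)^{1/2}$. If $c$ is active, we obtain this value of $b$ by setting $\beta_c=b-w^T\delta'$, which is nonzero for large $t$. If $c$ is null, we obtain it by adding $be_k/\delta'_k$ to $w$, which changes $h$ by $o(1)$. The increment of $c$ is exactly $\theta_i$, and (S.2) becomes
$$
2(\theta_it)^{1/2}h_j\delta'_j+(\delta'_j)^2<\theta_i\sigma'_{jj}.
$$
For $j\in D_+$, the left side tends to $-\infty$. For $j$ in an inactive component of $H'$, it is zero. In the remaining case, $j$ lies in an active component not adjacent to $c$, and $h_j=0$. Let $c_l$ be the first term of the sequence in that component. The component is untouched until step $l$, so
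$$
(\delta'_j)^2/\sigma'_{jj}<\theta_l+\epsilon<\theta_i .
$$
Hence $c$ is the unique maximizer for large $t$.

On $D$, (S.1) gives $\delta_j=(\theta_it)^{1/2}\{h_j+o(1)\}$ and $\sigma_{uj}=t\{h_uh_j+o(1)\}$. The ratios in (P1) therefore tend to $1$. The terms of order $t^{3/2}$ in $\delta_v\sigma_{uj}-\delta_u\sigma_{vj}$ cancel exactly, so
$$
(\delta_v\sigma_{uj}-\delta_u\sigma_{vj})\delta_j=\theta_i^{1/2}t^{3/2}\{h_j^2m_{uv}+o(1)\}.
$$
Requirement 3 now gives (P2), which completes the induction. $\square$

### S3. Proofs of Theorem 3 and Corollary 1

We first note what happens when deleted vertices are restored. A detour remains a detour. A fork remains a fork or becomes a detour, since it has three paths to active vertices that share only their starting point, and it is a detour as soon as two of their ends are connected without it.

**Theorem 3(a).** Theorem 1 gives $F\le L$. Take an admissible sequence with $L$ null terms and move its active terms to the end. By the observation above, it is still admissible. While the null terms are deleted, the number of active components never decreases, stays between $1$ and $g$, and rises by at least two at each fork. There are thus at most $\lfloor(g-1)/2\rfloor$ forks.

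Dropping the null terms that are not detours leaves a sequence to which Theorem 2(a) applies, with any decreasing positive targets. This proves the lower bound, and hence equality for $g\le2$. In a forest all null terms are forks, and Theorem 2(b) gives $F=L$.

**Theorem 3(b).** A detour lies on a cycle of the current core, so deleting it lowers the cycle rank of the core. No deletion raises this rank. The sequence above therefore has at most $\zeta$ detours, which proves the upper bound.

For the lower bound, it suffices to treat each component with at least two active vertices and add the results. So let $G$ be connected and $K\ge2$. We grow a vertex set $V$ from one active vertex in two phases.

In the first phase, while an active vertex lies outside $V$, add a shortest path from it to $V$. This path has no chord, and only its last new vertex is adjacent to $V$. The cycle rank of the induced graph $G[V]$ thus rises by at most $d-1$. There are at most $K-1$ such steps.

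In the second phase, an *ear* is a path with distinct ends in $V$ and a nonempty interior outside $V$. While an ear exists, add a shortest one. If it has one interior vertex, the cycle rank rises by at most $d-1$. If it has more, the rank rises by exactly one, because any additional edge from its interior to itself or to $V$ would give a shorter ear. Suppose this phase adds $\ell$ ears. At its end $V$ contains the core, so
$$
\zeta\le(d-1)(K-1+\ell).
$$

Now adjoin an auxiliary vertex adjacent to the active vertices in $V$. The first path creates a cycle through it. Every later step attaches a path at two distinct vertices, so the enlarged graph remains 2-connected. An interior vertex of a newly added ear therefore lies on a cycle with the auxiliary vertex, and hence on a path between two active vertices of $G[V]$. These two vertices were connected before the ear was added, so the interior vertex is a detour. Deleting one interior vertex from each ear, in reverse order, gives $\ell$ successive detours. Theorem 2(a) yields $F\ge\ell$. $\square$

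**Corollary 1.** If $G$ has no detour or fork, then neither does any $G-S$, and $F=0$. If it has one, that vertex followed by $\mathcal M$ is realizable by Theorem 2. A disjoint union of paths has neither. Any other graph has a vertex with three neighbors, or a vertex with two neighbors on a cycle through it. Taking these neighbors as $\mathcal M$ proves (a).

The upper bound in (b) follows from Theorem 3(b) with $\zeta=0$. For equality, start with one active vertex. Repeatedly attach to an active vertex a null vertex carrying two new active leaves. Add one more active leaf if $K$ is even. The $\lfloor(K-1)/2\rfloor$ null vertices are successive forks.

For (c), let $i\le p-2$. The two paths with steps of length two from $i+1$ and $i+2$ are disjoint and end at the adjacent active vertices. Thus $i$ is a detour in the connected graph on $\{i,\dots,p\}$, and Theorem 2(a) applies. $\square$

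**An example with $F<L$.** Let $\mathcal M=\{1,2,3\}$. Join $c$ to $1,2,3$, and join $c'$ to $1,2$. An admissible sequence contains both null vertices if and only if it begins with $c',c$. Thus $L=2$ and $F\geq1$.

Suppose a search begins with $c',c$. Apply (S.1) to the star $G-c'$, changing the signs of features so that $b>0$ and all $h_j\ge0$. Here $\delta'_j=\sigma'_{jj}\beta_j\neq0$ and $b=\sum_jh_j\beta_j$. The weak form of (S.2) gives $2h_j\beta_j<b$ for $j=1,2,3$. Adding two of these inequalities shows that the third product is positive. Hence all $h_j$ and $\beta_j$ are positive.

It follows that $x_1$ and $x_2$ are positively correlated given $x_{c'}$. Also, the projection of $y$ on $(x_{c'},x_1,x_2)$ is $\gamma_1x_1+\gamma_2x_2$ with $\gamma_1,\gamma_2>0$. Apply (S.1) anew to these three features, with $c'$ as the restored vertex and its sign chosen so that $b>0$. Now $\delta'_j>\sigma'_{jj}\gamma_j>0$ and $b=h_1\gamma_1+h_2\gamma_2$. The weak form of (S.2) gives $h_j\gamma_j<b/2$ for $j=1,2$, a contradiction. Thus $F=1$.

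### S4. Proof of Theorem 4

Write $n\hat\Sigma=W^TW$, where $W$ has $n-2$ independent $N(0,\Sigma)$ rows and is independent of $\hat\delta\sim N(\delta,\Sigma/\nu)$. We call $(\hat\delta_j,W_j)$ the *data of feature* $j$, where $W_j$ is the $j$th column. Put
$$
v_S^2=\nu^{-1}+n^{-1}\hat\delta_S^T\hat\Sigma_{SS}^{-1}\hat\delta_S .
$$
The next two lemmas are standard Gaussian calculations.

**Lemma 2.** *Fix $S\subset A$ with $|S|\le n-2$, and $j\notin A$. Let $a$ be the coefficient vector in the regression of $x_j$ on $x_A$. Then*
$$
\hat\delta^S_j=\sum_{k\in A\setminus S}a_k\hat\delta^S_k+\delta^A_j+s_{j|A}v_S\,\xi,
$$
*where $\xi\sim N(0,1)$ is independent of the data of $A$.*

*Proof.* We have $\hat\delta_j=a^T\hat\delta_A+\delta_j^A+s_{j|A}\nu^{-1/2}z_0$ and $W_j=W_Aa+s_{j|A}z$, where $(z_0,z)$ is standard normal and independent of the data of $A$. Substitute these into
$$
\hat\delta_j^S=\hat\delta_j-W_j^TW_S(W_S^TW_S)^{-1}\hat\delta_S .
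$$
The terms indexed by $S$ vanish. Given the data of $A$, the term in $(z_0,z)$ is centered normal with variance $s_{j|A}^2v_S^2$. $\square$

**Lemma 3.** *Fix a nonempty set $A$, and let $0<\eta\le1/16$ and $T>0$. If $\nu\ge C\eta^{-2}(|A|+T^2)$, then with probability at least $1-3e^{-T^2/2}$,*
$$
(1-\eta)^2\Sigma_{AA}\preceq\hat\Sigma_{AA}\preceq(1+\eta)^2\Sigma_{AA},\qquad
\max_{S\subset A}v_S^2\le\frac{2(1+\Delta_p)}{\nu}.
$$
*The matrix inequalities also hold for all conditional covariance matrices within $A$.*

*Proof.* With probability at least $1-2e^{-T^2/2}$, the singular values of an $N\times k$ standard normal matrix, $N\ge k$, lie within $\sqrt k+T$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). This gives the matrix inequalities, which Schur complements preserve. By Gaussian concentration, with probability at least $1-e^{-T^2/2}$,
$$
\|\Sigma_{AA}^{-1/2}(\hat\delta_A-\delta_A)\|_2\le(|A|^{1/2}+T)/\sqrt\nu\le1 .
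$$
On both events, the sample Mahalanobis distance of $A$, and hence of each subset, is at most $3(1+\Delta_p)$. Finally, $n\ge4\nu$. $\square$

Set $\eta=\lambda^2/16$ and $T^2=8(L+1)\log p$. Since $\lambda\le1$ and $\Delta_p\ge\lambda K\beta_{\min}^2\ge K\tau$, the hypothesis implies $\nu\ge C\lambda^{-4}K(L+1)\log p$. We may therefore apply Lemma 3 to all of the at most $p^{L+1}$ sets $\mathcal M\cup J$, where $J$ consists of at most $L+1$ null features. We work on the resulting event, which has probability at least $1-C/p$. For every subset $S$ of these sets, the lower bound on $\tau$ gives
$$
v_ST\le4\eta\sqrt\tau. \tag{S.3}
$$
Write $R_S=\max_{j\notin S}|\hat r_{Sj}|$.

*The search does not stop early.* Let $A=\mathcal M\cup J$ with $|J|\le L$, and let $j\in\mathcal M$. Then $\delta_j^{A\setminus j}=\beta_js^2_{j|A\setminus j}$ and $s^2_{j|A\setminus j}\ge\lambda$. Apply Lemma 2 with both sets equal to $A\setminus j$. With probability at least $1-C/p$, all the resulting variables $\xi$ satisfy $|\xi|\le T$. Then (S.3) and the upper bound on $\tau$ give $|\hat\delta_j^{A\setminus j}|\ge|\delta_j^{A\setminus j}|/2$. Hence $\hat\beta=\hat\Sigma_{AA}^{-1}\hat\delta_A$ satisfies
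$$
|\hat\beta_j|=\frac{|\hat\delta_j^{A\setminus j}|}{\hat s^2_{j|A\setminus j}}\ge\frac{\beta_{\min}}{2(1+\eta)^2}.
$$
Suppose $S\cup\mathcal M=A$ and $I=\mathcal M\setminus S$ is nonempty. We have $\hat\delta^S_I=\hat\Sigma^S_{II}\hat\beta_I$, so $\|\hat\delta_I^S\|_2\ge(1-\eta)^2\lambda\|\hat\beta_I\|_2$. Since $\hat s_{j|S}\le1+\eta$, it follows that
$$
R_S\ge\frac{(1-\eta)^2\lambda\beta_{\min}}{2(1+\eta)^3}\ge\frac{\lambda\beta_{\min}}3\ge\sqrt\tau. \tag{S.4}
$$

*The noise along the selected path.* A *schedule* specifies a number of steps, at most $L$ of those steps at which a null feature is added, and the features added at those steps. Given a schedule, run an auxiliary search that adds the best remaining active feature at every other step. Discard schedules for which this is impossible. If $J$ is the set of scheduled null features, the resulting set $S$ depends only on the data of $\mathcal M\cup J=\mathcal M\cup S$.

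Let $c\notin S$ be null and neither a detour nor a fork in $G-S$. Take $U$ from Lemma 1 and apply Lemma 2 with $A=S\cup\mathcal M\cup U$. Since $\delta_c^A=0$,
$$
\hat\delta_c^S=\sum_{u\in U}a_u\hat\delta_u^S+s_{c|A}v_S\xi. \tag{S.5}
$$
The event that the auxiliary search returns a given $S$ is determined by the data of the corresponding $A$. So $\xi$ is standard normal conditionally on that event. There are at most $p^{2L+2}$ choices of a schedule and a candidate $c$. With probability at least $1-C/p$, all these variables satisfy $|\xi|\le T$.

By Condition 1, $|\rho^S_{cu}|\le1-\lambda$. Lemma 1 thus applies with $q\le1-\lambda^2/2=1-8\eta$. If $R_S\ge\sqrt\tau$, then (S.3), (S.5) and $s_{c|A}\le s_{c|S}$ give
$$
|\hat r_{Sc}|\le\frac{(1+\eta)q+4\eta}{1-\eta}R_S<R_S. \tag{S.6}
$$

*Conclusion.* Suppose every null feature selected so far was a detour or a fork. There are at most $L$ of them, so the current set is the output of the auxiliary search for some schedule. If $\mathcal M\not\subset S$, then (S.4) shows that the search continues, and (S.6) shows that it selects an active feature, a detour or a fork. If $\mathcal M\subset S$, no detour or fork remains. Then (S.6) rules out $R_S\ge\sqrt\tau$, and the search stops. $\square$

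### S5. Proof of Theorem 5

Set $\theta_i=\epsilon/(2m)$ for $i<m$ and $\theta_m=2B$. On the first $m$ features, use the construction of Theorem 2(a) for the graph in Corollary 1(c), so that $S_i=\{1,\dots,i\}$. Let the other features be independent and null.

Write $\rho_{ij}=\rho^{S_{i-1}}_{ij}$. When vertex $i$ is restored and $t\to\infty$, (S.1) gives $\theta_{S_{i-1}j}\to\theta_i$ and $\rho_{ij}^2\to1$ for $i<j\le m$. Also, $r_{S_{i-1}i}>0$, the sign of $\rho_{ij}$ is that of $h_j$, and $h_j\delta'_j<0$. We can therefore impose
$$
\theta_i/2<\theta_{S_{i-1}j}<2\theta_i\qquad(i\le j\le m),
$$
$$
1-\rho_{ij}^2<\frac{\theta_i}{32\theta_{i+1}},\qquad \rho_{ij}\,r_{S_{i-1}i}\,r_{S_ij}<0\qquad(i<j\le m).
$$
These strict conditions survive the later perturbations if those are small enough. They imply that $B\le\Delta_p\le5B$ and that $S_{m-1}$ has Mahalanobis distance at most $\epsilon$.

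Take $\eta=1/16$ and $T^2=8\log p$. Apply Lemma 3 to the sets $S_m\cup\{j\}$, and Lemma 2 with $S=A=S_{i-1}$. With probability at least $1-C/p$, the conclusions of Lemma 3 hold and
$$
|\hat\delta_j^{S_{i-1}}-\delta_j^{S_{i-1}}|\le s_{j|S_{i-1}}\sqrt{\theta_1}/20\qquad(i\le m,\ i\le j\le p).
$$
On this event, for $i\le j\le m$, the statistic $\hat r_{S_{i-1}j}$ has the sign of $r_{S_{i-1}j}$, and its absolute value lies in $[\sqrt{\theta_i}/2,\,2\sqrt{\theta_i}]$. For $j>m$, its absolute value is below $\sqrt{\theta_i}/2$.

Now let $i<j\le m$. We have
$$
1-\hat\rho_{ij}^2=\hat s^2_{j|S_i}/\hat s^2_{j|S_{i-1}}\le2(1-\rho_{ij}^2).
$$
The sum and the difference of the standardized residuals of $x_i$ and $x_j$ given $S_{i-1}$ have variances $2(1\pm\rho_{ij})$. Since $|\rho_{ij}|>1/2$, Lemma 3 preserves the order of these two variances. Hence $\hat\rho_{ij}$ has the sign of $\rho_{ij}$.

Finally, one step of conditioning gives the identity
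$$
\hat r_{S_{i-1}j}=\hat\rho_{ij}\,\hat r_{S_{i-1}i}+(1-\hat\rho_{ij}^2)^{1/2}\,\hat r_{S_ij}.
$$
The two terms have opposite signs. The first is smaller in absolute value than $|\hat r_{S_{i-1}i}|$. The second is smaller in absolute value than $\sqrt{\theta_i}/2\le|\hat r_{S_{i-1}i}|$. Hence $i$ is the unique sample maximizer at step $i$.

The order of selection does not depend on $\tau$. So, for every $\tau$, either $\widehat{\mathcal M}\supset S_m$ or $\widehat{\mathcal M}\subset S_{m-1}$. $\square$
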